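# Inequality Constraints in Discrete Causal Graphs Can Be Superexponentially Hard to Detect

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs with unobserved confounders restrict the observational distribution through inequalities as well as equalities, and recent scores aim to use both for structure learning. The guarantees for these scores are asymptotic. In this paper, we show that the required sample can be superexponentially large even under the most favourable choice of mechanisms. First, for all large $p$ we construct graphs $\mathcal G$ and $\mathcal H$ over $p$ binary variables, with confounders that may have many children, such that $\mathcal G$ can violate an inequality constraint of $\mathcal H$, but only barely. The largest total variation distance from a distribution of $\mathcal G$ to the model of $\mathcal H$ is $\exp(-p\log p+p\log\log p+O(p))$. In contrast, a graph that can violate a d-separation of a rival can always do so by $1/4$. Second, we deduce that every valid test needs $p^{(1-o(1))p}$ samples to reject $\mathcal H$ with high probability, at every distribution of $\mathcal G$. A corresponding bound limits every score that is to be both sound and parsimonious. Third, we give a distribution of $\mathcal G$ and a test for which $p^{(1+o(1))p}$ samples suffice, so the exponent is exact for this pair.

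## 1 Introduction

Observational data can refute a causal graph only through the constraints that the graph places on the distribution $P(\boldsymbol V)$ of the observed variables. Without unobserved confounders, these constraints are conditional independencies. With them, there are further equalities [10], and there are inequalities, such as Pearl's instrumental inequality [13].

Bellot, Zhang and Bareinboim [2] proposed a score for discrete causal graphs that is meant to exploit all of these constraints. Under two assumptions on marginal likelihoods, they show that it is sound and parsimonious as the sample size $n$ grows (their Thm. 2). They conclude that it distinguishes graphs that differ on an equality or inequality constraint (their Prop. 2). We ask how far such a guarantee can be made quantitative, by their score or by any other.

One obstacle is familiar. Some distributions violate a constraint by an arbitrarily small amount, which rules out uniform consistency [14]. The usual remedy is to assume that violations are large, as in strong faithfulness [20]. That assumption can exclude many distributions [18], but it is never empty for a single conditional independence. If the true graph can violate the independence at all, suitable mechanisms violate it by a constant, however large the graph is (Prop. 1). Likewise, lower bounds for testing graphical models, such as those in [6], fix a distance from the null hypothesis and then select hard distributions at that distance.

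Work on inequality constraints has mostly asked which graphs have them and how to derive them. Evans [9] identified the graphical structure on which they depend, and derivation methods are given in [4, 16, 19]. The closest work to ours is that of Ansanelli, Wolfe and Spekkens [1], who study when the model of one graph contains the model of another. It is also known that some constraints, or some impossible supports, appear only when a variable has enough values [4, 12]. These results do not say how small a failure of containment can be. We know of no earlier example in which it is nonzero but smaller than every inverse polynomial in the number of variables.

This paper gives such an example. We construct graphs $\mathcal G$ and $\mathcal H$ over $p$ binary variables for which

$$0<\sup_{P\text{ of }\mathcal G}\ \inf_{P'\text{ of }\mathcal H}\ d_{TV}(P,P')=\Big(\frac{\log p}{p}\Big)^{p}e^{O(p)}. \tag{1}$$

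Thus $\mathcal G$ can refute $\mathcal H$ in principle, but no choice of its mechanisms does so with fewer than $p^{(1-o(1))p}$ samples. This is far more than the $O(2^p)$ samples that estimate the whole probability table to constant accuracy. The quantity in Eq. (1) is one-sided: it measures how strongly data from $\mathcal G$ can contradict $\mathcal H$.

The proof has two parts. We show that an inequality of $\mathcal H$ can be violated only if many different values of one variable are communicated to a group of other variables. We then show that a chain of binary colliders, which can carry one bit without loss, carries that many values only on an extremely rare event.

### 1.1 Preliminaries

Bold capitals denote sets of variables and bold lowercase letters denote their values. All observed variables are binary, and logarithms are natural. We write $d_{TV}(P,P')=\max_A|P(A)-P'(A)|$, and $\boldsymbol e_k$ for the $k$-th unit vector.

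A *causal graph* $\mathcal G$ is a directed acyclic graph over observed variables $\boldsymbol V$ and parentless exogenous variables. Each $V\in\boldsymbol V$ has a private exogenous parent $E_V$, which we leave implicit. The other exogenous variables are *confounders*. As in [2, 9], a confounder may have any number of children. A structural causal model (SCM) compatible with $\mathcal G$ makes the exogenous variables mutually independent and each observed variable a function of its parents. The *model* $\mathcal M(\mathcal G)$ is the set of distributions $P(\boldsymbol V)$ induced by these SCMs.

Exogenous domains are unrestricted. We use the known fact that every $P\in\mathcal M(\mathcal G)$ is induced by a compatible SCM whose exogenous domains are all finite [15, 21] (see also [2, Prop. 1]).

## 2 Size of Violations in the Presence of Unobserved Confounders

We measure how strongly a true graph can contradict a rival when its mechanisms are chosen for that purpose.

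**Definition 1** (Falsification margin). *For causal graphs $\mathcal G,\mathcal H$ over the same observed variables,*

$$\Delta(\mathcal G,\mathcal H):=\sup_{P\in\mathcal M(\mathcal G)}\ \inf_{P'\in\mathcal M(\mathcal H)}d_{TV}(P,P').$$

For conditional independencies, the margin is never small. The following benchmark is a consequence of the parity construction of Geiger, Verma and Pearl [11]. All proofs are in Appendix A.

**Proposition 1.** *If observed variables $Y,Y'$ are d-separated by an observed set $\boldsymbol Z$ in $\mathcal H$ but not in $\mathcal G$, then $\Delta(\mathcal G,\mathcal H)\ge1/4$. In particular, if $\mathcal H$ has no confounders, then $\Delta(\mathcal G,\mathcal H)$ is either $0$ or at least $1/4$.*

### 2.1 Three graphs and an inequality constraint

Fix integers $N\ge1$ and $m\ge0$, and let $K=9N$ and $\ell=\lceil\log_2K\rceil$. The observed variables are

$$\boldsymbol Q=(Q_1,\dots,Q_m),\qquad \boldsymbol W=(W_1,\dots,W_\ell),\qquad X,\qquad \boldsymbol C=(C_1,\dots,C_K),$$

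so that $p=m+\ell+1+K$. Fix distinct values $\boldsymbol w^1,\dots,\boldsymbol w^K$ of $\boldsymbol W$.

**Definition 2** (The graphs $\mathcal G,\mathcal H,\mathcal H^+$).

- *$\mathcal G$ has no edges between observed variables. Its confounders are $U_0,\dots,U_m$ and $U_X$, arranged as follows, where an arrow into a set points to each of its members:*

$$\boldsymbol W\leftarrow U_0\to Q_1\leftarrow U_1\to\cdots\to Q_m\leftarrow U_m\to\boldsymbol C\leftarrow U_X\to X.$$

  *For $m=0$, the children of $U_0$ are $\boldsymbol W$ and $\boldsymbol C$.*

- *$\mathcal H$ has an edge from each variable to every later one in the list $Q_1,\dots,Q_m,W_1,\dots,W_\ell,C_1,\dots,C_K$, and an edge from each $Q_t$ to $X$. Its confounders are $B_0,\dots,B_K$. The children of $B_0$ are $\boldsymbol C$. For $k\ge1$, the children of $B_k$ are $X$ and all of $\boldsymbol C$ except $C_k$.*

- *$\mathcal H^+$ is $\mathcal H$ with one more confounder, whose children are $X$ and all of $\boldsymbol C$.*

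The rival $\mathcal H$ denies that $X$ and all of $\boldsymbol C$ have a single unobserved common cause. The true graph $\mathcal G$ has one, namely $U_X$. This disagreement is visible in $P(\boldsymbol V)$.

**Proposition 2.**

1. *$\mathcal M(\mathcal H^+)=\{P:X\perp\!\!\!\perp\boldsymbol W\mid\boldsymbol Q\}$, and this set contains $\mathcal M(\mathcal G)$ and $\mathcal M(\mathcal H)$.*
2. *If $P\in\mathcal M(\mathcal H)$ and $P(\boldsymbol w^k,\boldsymbol q)>0$ for all $k$, then*

$$P(X=0\mid\boldsymbol q)\,P(X=1\mid\boldsymbol q)\ \le\ \sum_{k=1}^KP(\boldsymbol C\ne X\boldsymbol e_k\mid\boldsymbol w^k,\boldsymbol q). \tag{2}$$

To see the idea, suppose $\boldsymbol C=X\boldsymbol e_k$ whenever $\boldsymbol W=\boldsymbol w^k$. Then $C_k$ reproduces $X$ although all earlier coordinates are zero, so $X$ cannot depend on $B_k$. Since the mechanism of $X$ does not see $\boldsymbol W$, this holds for all $k$ at once, and $X$ must be constant. The proof is a resampling argument in the style of Efron and Stein [8]. Related arguments show that perfect correlation requires a common ancestor [7, 17, 19].

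The graph $\mathcal G$ can violate Eq. (2). Let $U_0,\dots,U_m$ be uniform on $\{1,\dots,K\}$, let $U_X$ be a fair bit, and set

$$\boldsymbol W=\boldsymbol w^{U_0},\qquad Q_t=\mathbb 1\{U_{t-1}=U_t\},\qquad X=U_X,\qquad \boldsymbol C=U_X\,\boldsymbol e_{U_m}. \tag{3}$$

Call the resulting distribution $P^*$. At $\boldsymbol q=(1,\dots,1)$, the two sides of Eq. (2) are $1/4$ and $0$. Conditioning on the colliders here plays the role that it has in entanglement swapping [5].

The event $\boldsymbol Q=(1,\dots,1)$ has probability only $K^{-m}$. We show next that this is essentially unavoidable, for all mechanisms of $\mathcal G$ and for all constraints of $\mathcal H$, including those we cannot write down.

### 2.2 Distributions that the rival graph reproduces exactly

For $\boldsymbol a,\boldsymbol b\in\{0,1\}^K$, let $\iota(\boldsymbol a,\boldsymbol b)$ be the first index at which they differ, with $\iota(\boldsymbol a,\boldsymbol a)=\infty$. Split $\{1,\dots,K\}$ into $N$ *blocks* $J_1,\dots,J_N$ of nine indices each.

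**Lemma 1.** *Let $P$ satisfy $X\perp\!\!\!\perp\boldsymbol W\mid\boldsymbol Q$. Suppose that for every $\boldsymbol q$ with $P(\boldsymbol q)>0$ and $0<P(X=1\mid\boldsymbol q)<1$ there is a block $J$ with the following property. For every $\boldsymbol w$ with $P(\boldsymbol w,\boldsymbol q)>0$, some coupling $(\boldsymbol A^0,\boldsymbol A^1)$ of $P(\boldsymbol C\mid X=0,\boldsymbol w,\boldsymbol q)$ and $P(\boldsymbol C\mid X=1,\boldsymbol w,\boldsymbol q)$ satisfies*

$$\Pr\big(\iota(\boldsymbol A^0,\boldsymbol A^1)\in J\big)\le1/30 .$$

*Then $P\in\mathcal M(\mathcal H)$.*

The hypothesis tolerates a constant error, yet the conclusion is exact. The proof generates $X$ from the nine confounders of one block, using the tribes function of Ben-Or and Linial [3]. It places the exceptional outcomes of $\boldsymbol C$ on subcubes where they cause no conflict. One consequence is that Prop. 2 of [2] concerns exactly the kind of comparison that we have here.

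**Proposition 3.** *Every polynomial in $P(\boldsymbol V)$ that vanishes on $\mathcal M(\mathcal H)$ also vanishes on $\mathcal M(\mathcal H^+)$. Hence $\mathcal H$ and $\mathcal H^+$ differ only in inequality constraints.*

### 2.3 Chains of binary colliders and the margin

By Lem. 1, a violation requires that each of the $N$ blocks be singled out by some value of $\boldsymbol W$. In $\mathcal G$, the variables $\boldsymbol W$ are connected to $\boldsymbol C$ only through the colliders $\boldsymbol Q$. Parity mechanisms would carry one bit along this chain intact. Carrying $N$ distinguishable values is much more costly.

**Lemma 2.** *Let $U_0,\dots,U_m$ be independent with finite domains. Let $\boldsymbol W$ be generated from $U_0$, each $Q_t\in\{0,1\}$ from $(U_{t-1},U_t)$, and $L\in\{0,1,\dots,N\}$ from $U_m$, each with its own independent noise. For every $\gamma\in(0,1)$ there is a map $j:\{0,1\}^m\to\{1,\dots,N\}$ such that the pairs $(\boldsymbol w,\boldsymbol q)$ with $\Pr(L=j(\boldsymbol q)\mid\boldsymbol w,\boldsymbol q)>\gamma$ have total probability at most*

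$$\frac1\gamma\Big(\frac4{\gamma N}\Big)^{m+1}.$$

The bound does not depend on the domains of the confounders. Combining the two lemmas gives our main result. Throughout the rest of the paper, let

$$\varepsilon:=30\,(1080/K)^{m+1}.$$

**Theorem 1.** *For the graphs of Def. 2:*

1. *For every $P\in\mathcal M(\mathcal G)$ there is $P'\in\mathcal M(\mathcal H)$ with $d_{TV}(P,P')\le\varepsilon$ and $D_{KL}(P\,\|\,P')\le\varepsilon\log2$.*
2. *Every $P'\in\mathcal M(\mathcal H)$ satisfies $d_{TV}(P^*,P')>K^{-(m+1)}/10$.*
3. *For all large $p$, the choice $N=\lceil p/(9\log p)\rceil$ and $m=p-K-\ell-1$ gives graphs over $p$ variables for which $\log(1/\varepsilon)$ and $\log(1/\Delta(\mathcal G,\mathcal H))$ both equal $p\log p-p\log\log p+O(p)$.*

We have not optimized the constant $1080$. The violation does not rely on zero probabilities. Flipping each observed variable of Eq. (3) independently with a small enough probability gives a strictly positive distribution in $\mathcal M(\mathcal G)$, which by part 2 is still outside $\mathcal M(\mathcal H)$.

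For $m\ge1$ the closeness holds in one direction only. The graph $\mathcal G$ entails $X\perp\!\!\!\perp Q_1$ and $\mathcal H$ does not, so $\Delta(\mathcal H,\mathcal G)\ge1/4$. The case $m=0$ shows that two distinct nested models can also be close in both directions, at a polynomial rate.

**Corollary 1.** *For $m=0$, the Hausdorff distance in total variation between $\mathcal M(\mathcal H)$ and $\mathcal M(\mathcal H^+)$ is $\Theta(1/p)$.*

## 3 Consequences for Scores and Tests

A *score* $\mathcal S$ assigns a number to a graph and an i.i.d. sample of size $n$, with lower values preferred. It may be randomized, as when it is computed by MCMC. We compare $\mathcal H$ with $\mathcal H^+$, because by Prop. 3 only inequalities can separate them. The two requirements of [2, Thm. 2] then read as follows.

- *Soundness:* $\mathcal S(\mathcal H^+)<\mathcal S(\mathcal H)$ when the data come from $\mathcal M(\mathcal H^+)\setminus\mathcal M(\mathcal H)$.
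- *Parsimony:* $\mathcal S(\mathcal H)<\mathcal S(\mathcal H^+)$ when the data come from $\mathcal M(\mathcal H)$.

A test of $\mathcal H$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every $P'\in\mathcal M(\mathcal H)$.

**Theorem 2.** *For the graphs of Def. 2:*

1. *(Scores) For every $P\in\mathcal M(\mathcal G)\setminus\mathcal M(\mathcal H)$ there is $P'\in\mathcal M(\mathcal H)$ such that, for every score and every $n$,*
$$\Pr\nolimits_P\big(\mathcal S(\mathcal H^+)<\mathcal S(\mathcal H)\big)+\Pr\nolimits_{P'}\big(\mathcal S(\mathcal H)<\mathcal S(\mathcal H^+)\big)\le1+n\varepsilon .$$
2. *(Tests) Every level-$\alpha$ test of $\mathcal H$ rejects with probability at most $\alpha+n\varepsilon$ under every $P\in\mathcal M(\mathcal G)$.*
3. *(Tightness) With $n=64K^{m+2}$, there is a level-$0.01$ test of $\mathcal H$ that rejects with probability at least $0.99$ under $P^*$.*

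Take the parameters of Thm. 1(3). By part 1, a score that is sound at even one violating distribution of $\mathcal G$, and parsimonious on $\mathcal M(\mathcal H)$, each with probability $2/3$, needs

$$n\ge\frac1{3\varepsilon}=p^{(1-o(1))p}.$$

By parts 2 and 3, the best-case sample size for rejecting $\mathcal H$ has logarithm $p\log p-p\log\log p+O(p)$.

These bounds differ from the usual ones in the order of quantifiers. They hold at every violating distribution of the true graph, so restricting its mechanisms cannot remove them. An analogue of strong faithfulness that asks for violations larger than $\varepsilon$ would exclude all such distributions. Similarly, Assumption 1 of [2] posits an advantage in log marginal likelihood that grows linearly in $n$. By Thm. 1(1), the expected log-likelihood advantage of the true distribution over a suitable member of $\mathcal M(\mathcal H)$ is at most $\varepsilon\log2$ per observation.

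## 4 Conclusions

We studied how strongly a discrete causal graph can contradict a rival. A missing d-separation can always be exposed by a constant margin. An inequality constraint may be violable only by $p^{-(1+o(1))p}$, whatever the mechanisms. For the graphs constructed here, no score can turn asymptotic soundness and parsimony into a guarantee at any sample size $e^{O(p)}$.

Our rate is sharp for this family, and we do not claim that it is the smallest margin possible. We also leave open whether two distinct nested models can be superpolynomially close in both directions, and whether small margins occur when every confounder has two children.

## Appendix A: Proofs

The proofs follow the order of the statements in the main text.

### Proof of Prop. 1

Consider a path $\pi$ between $Y$ and $Y'$ in $\mathcal G$ whose non-colliders lie outside $\boldsymbol Z$. Equip each collider with a *tail*: a possibly trivial directed path that starts at the collider and meets $\boldsymbol Z$ exactly in its last node. Such a system exists by d-connection. Choose one with the fewest edges, counted with multiplicity.

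No tail returns to $\pi$. Otherwise, suppose the tail of $v$ first returns at $v'$. Replace the part of $\pi$ between $v$ and $v'$ by this piece of the tail. If $v'$ is now a collider, give it the rest of the tail. If it is now a non-collider, it was one before. The result is a system with fewer edges.

No two tails meet. Otherwise, let $v'$ be the first node of one that lies on the other. Reroute $\pi$ between the two colliders through $v'$, and give $v'$ the rest of one tail. Again the system has fewer edges.

Make each node of $\pi$ that has no incoming edge on $\pi$ an independent fair bit. Make every other node of the system the sum modulo 2 of its parents in the system, and make all remaining nodes constant. If $\pi$ has $k$ colliders, there are $k+1$ fair bits $r_0,\dots,r_k$. We have $Y=r_0$ and $Y'=r_k$, and $\boldsymbol Z$ reveals exactly the sums $r_{i-1}\oplus r_i$. So under the resulting $P\in\mathcal M(\mathcal G)$, the variable $Y$ is a fair bit independent of $\boldsymbol Z$, and $Y=Y'\oplus\sigma(\boldsymbol Z)$ for some function $\sigma$.

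Let $P'\in\mathcal M(\mathcal H)$ and $\delta=d_{TV}(P,P')$. Since $Y\perp\!\!\!\perp Y'\mid\boldsymbol Z$ under $P'$,

$$1-\delta\le P'\big(Y=Y'\oplus\sigma(\boldsymbol Z)\big)\le\max_gP'\big(Y=g(\boldsymbol Z)\big)\le\tfrac12+\delta .$$

Hence $\delta\ge1/4$.

If $\mathcal H$ has no confounders, its model is defined by its d-separations. Two sets are d-separated exactly when all pairs from them are. So either the first claim applies or $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal H)$. $\square$

### Proof of Prop. 2

*Part 1.* In $\mathcal H^+$, the variable $X$ is a function of $\boldsymbol Q$ and of exogenous variables that are independent of $(\boldsymbol Q,\boldsymbol W)$. Hence $X\perp\!\!\!\perp\boldsymbol W\mid\boldsymbol Q$.

Conversely, let $P$ satisfy this independence. Generate $(\boldsymbol Q,\boldsymbol W)$ along the complete directed graph on these variables. Let the additional confounder hold two independent uniform seeds. Use the first to draw $X$ given $\boldsymbol Q$, and the second to draw $\boldsymbol C$ given $(X,\boldsymbol W,\boldsymbol Q)$. Each $C_k$ sees $\boldsymbol Q$, $\boldsymbol W$ and both seeds, so it can compute its coordinate.

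Finally, $\mathcal H$ is a subgraph of $\mathcal H^+$, and in $\mathcal G$ the variable $X$ is independent of $(\boldsymbol W,\boldsymbol Q)$.

*Part 2.* Fix an SCM compatible with $\mathcal H$. Let $R$ collect $B_0,\dots,B_K$ and the private noises of $X$ and $\boldsymbol C$. Then $R$ is independent of $(\boldsymbol Q,\boldsymbol W)$.

Let $f(R)$ be the mechanism of $X$ at $\boldsymbol Q=\boldsymbol q$. Let $g_k(R)$ be the mechanism of $C_k$ at $\boldsymbol Q=\boldsymbol q$, $\boldsymbol W=\boldsymbol w^k$ and $C_1=\dots=C_{k-1}=0$. Write $\delta_k$ for the $k$-th summand of Eq. (2). On the event $\{\boldsymbol Q=\boldsymbol q,\boldsymbol W=\boldsymbol w^k,\boldsymbol C=X\boldsymbol e_k\}$ we have $g_k(R)=f(R)$. Therefore

$$\Pr(g_k(R)\ne f(R))\le\delta_k .$$

Put $R^0=R$. Obtain $R^k$ from $R^{k-1}$ by resampling $B_k$ independently, and for $k=1$ also resample $E_X$. Each $R^k$ has the law of $R$. Since $g_k$ depends on neither $B_k$ nor $E_X$, we have $g_k(R^{k-1})=g_k(R^k)$, and so

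$$\Pr\big(f(R^{k-1})\ne f(R^k)\big)\le2\delta_k .$$

All arguments of $f$ have been resampled in $R^K$, so $f(R^0)$ and $f(R^K)$ are independent. With $\theta=P(X=1\mid\boldsymbol q)$,

$$2\theta(1-\theta)=\Pr\big(f(R^0)\ne f(R^K)\big)\le2\sum_k\delta_k. \qquad\square$$

### Proof of Lem. 1

Generate $(\boldsymbol Q,\boldsymbol W)$ from $P$ using private noise and the complete directed graph on these variables. Both $X$ and $\boldsymbol C$ see $\boldsymbol Q$, so each $\boldsymbol q$ can be treated separately, using independent components of the confounders.

Fix $\boldsymbol q$ with $P(\boldsymbol q)>0$, and let $\theta=P(X=1\mid\boldsymbol q)$. If $\theta\in\{0,1\}$, make $X$ constant and draw $\boldsymbol C$ from $P(\boldsymbol C\mid\boldsymbol w,\boldsymbol q)$ using $B_0$. Otherwise, let $J$ be the block in the hypothesis, arranged as a $3\times3$ array.

*Step 1: the mechanism of $X$.* For $\boldsymbol y\in\{0,1\}^J$, let $F(\boldsymbol y)=1$ if some row of $\boldsymbol y$ is all ones, and $F(\boldsymbol y)=0$ otherwise. Choose $s\in(0,1)$ with $1-(1-s^3)^3=\theta$. For $k\in J$, let $B_k$ contain a Bernoulli$(s)$ bit $y_k$, and set $X=F(\boldsymbol y)$. Then $\Pr(X=1)=\theta$.

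A row of ones forces $F=1$, and a column of zeros forces $F=0$. For every fixed row and every fixed column,

$$\rho_1:=\Pr(\text{the row is all ones}\mid F=1)=\frac{s^3}{\theta}\ge\frac13,$$

$$\rho_0:=\Pr(\text{the column is all zeros}\mid F=0)=\frac{(1-s)^3}{(1-s^3)^3}=\frac1{(1+s+s^2)^3}\ge\frac1{27}.$$

*Step 2: admissible maps.* Call $\Phi:\{0,1\}^J\to\{0,1\}^K$ *admissible* if $\iota(\Phi(\boldsymbol y),\Phi(\boldsymbol y'))\ne k$ whenever $\boldsymbol y$ and $\boldsymbol y'$ differ only in coordinate $k$. We claim that if all of $\boldsymbol C$ know an admissible $\Phi$, then $\boldsymbol C=\Phi(\boldsymbol y)$ can be implemented in $\mathcal H$.

Proceed by induction on $k$. If $k\notin J$, then $C_k$ sees all of $\boldsymbol y$. If $k\in J$, then $C_k$ sees $C_1,\dots,C_{k-1}$ and every bit except $y_k$. This leaves two candidates for $\Phi(\boldsymbol y)$, and the true one begins with $C_1,\dots,C_{k-1}$. If both begin this way, admissibility makes their $k$-th coordinates equal. So $C_k$ can output the $k$-th coordinate of any candidate with the observed prefix.

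It remains to construct, for each $\boldsymbol w$ with $P(\boldsymbol w,\boldsymbol q)>0$, a random admissible $\Phi$ that is independent of $\boldsymbol y$ and satisfies

$$\text{the law of }\Phi(\boldsymbol y)\text{ given }F(\boldsymbol y)=x\text{ is }P(\boldsymbol C\mid X=x,\boldsymbol w,\boldsymbol q),\qquad x=0,1. \tag{4}$$

These maps are stored in $B_0$, and the variables $\boldsymbol C$ use the one indexed by the observed $(\boldsymbol w,\boldsymbol q)$.

*Step 3: three admissible maps.* Call an outcome of the coupling *bad* if $\iota(\boldsymbol A^0,\boldsymbol A^1)\in J$, and let $\eta\le1/30$ be the probability of a bad outcome. Draw $(\boldsymbol a^0,\boldsymbol a^1)$ from the coupling conditioned on not being bad. Define the *base map* by $\boldsymbol y\mapsto\boldsymbol a^{F(\boldsymbol y)}$. It is admissible because $\iota(\boldsymbol a^0,\boldsymbol a^1)\notin J$. If $\eta=0$, it already satisfies Eq. (4).

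If $\eta>0$, independently draw $(\boldsymbol b^0,\boldsymbol b^1)$ from the coupling conditioned on being bad, and define two further maps.

- Among the three rows, take the first that contains neither $\iota(\boldsymbol b^1,\boldsymbol a^0)$ nor $\iota(\boldsymbol b^1,\boldsymbol a^1)$. Let $\Phi_1$ equal $\boldsymbol b^1$ where this row is all ones, and equal the base map elsewhere.
- Among the three columns, take the first that contains neither $\iota(\boldsymbol b^0,\boldsymbol a^0)$ nor $\iota(\boldsymbol b^0,\boldsymbol a^1)$. Let $\Phi_0$ equal $\boldsymbol b^0$ where this column is all zeros, and equal the base map elsewhere.

To check that $\Phi_x$ is admissible, let $\boldsymbol y,\boldsymbol y'$ differ only in coordinate $k$. If both lie in the modified subcube, their values are equal. If neither does, their values are those of the base map. If exactly one does, then $k$ belongs to the chosen row or column. The two values are then $\boldsymbol b^x$ and one of $\boldsymbol a^0,\boldsymbol a^1$, and their first difference lies outside that row or column.

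*Step 4: mixing.* Independently of everything else, take $\Phi=\Phi_x$ with probability $\eta/\rho_x$ for $x=0,1$, and take the base map otherwise. This is possible because

$$\eta/\rho_0+\eta/\rho_1\le30\eta\le1 .$$

Condition on $F(\boldsymbol y)=x$ and on the four sampled vectors. With probability $(\eta/\rho_x)\rho_x=\eta$, the map $\Phi_x$ is selected and $\boldsymbol y$ lies in its modified subcube, so that the output is $\boldsymbol b^x$. Otherwise the output is $\boldsymbol a^x$. Thus, given $F(\boldsymbol y)=x$, the output has law

$$\eta\cdot\mathrm{Law}(\boldsymbol A^x\mid\text{bad})+(1-\eta)\cdot\mathrm{Law}(\boldsymbol A^x\mid\text{not bad})=\mathrm{Law}(\boldsymbol A^x),$$

which is Eq. (4). Since $P(X=1\mid\boldsymbol w,\boldsymbol q)=\theta$ for all $\boldsymbol w$, the SCM induces $P$. $\square$

### Proof of Prop. 3

By Prop. 2, the set $\mathcal M(\mathcal H^+)$ is the image of a product of simplices under the polynomial map

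$$P(\boldsymbol v)=P(\boldsymbol q,\boldsymbol w)\,P(x\mid\boldsymbol q)\,P(\boldsymbol c\mid x,\boldsymbol w,\boldsymbol q).$$

Consider parameters close to the uniform ones. For all $(\boldsymbol w,\boldsymbol q)$, the two laws $P(\boldsymbol C\mid x,\boldsymbol w,\boldsymbol q)$, $x=0,1$, are then within total variation $1/30$. A maximal coupling satisfies the hypothesis of Lem. 1, so these parameters map into $\mathcal M(\mathcal H)$. A polynomial that vanishes on $\mathcal M(\mathcal H)$ therefore pulls back to a polynomial that vanishes on a nonempty open subset of the parameter space, and hence on all of it. $\square$

### Proof of Lem. 2

Fix $\boldsymbol q$ of positive probability. The joint mass function at $\boldsymbol Q=\boldsymbol q$ is

$$\Pr(\boldsymbol w\mid u_0)\ \prod_{t=0}^m\Pr(u_t)\ \prod_{t=1}^m\Pr(q_t\mid u_{t-1},u_t)\ \Pr(l\mid u_m).$$

So, given $\boldsymbol Q=\boldsymbol q$, the sequence $\boldsymbol W,U_0,\dots,U_m,L$ is a Markov chain.

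For $0\le t\le m$ and $1\le j\le N$, let $h_{t,j}(u)=\Pr(L=j\mid U_t=u,\boldsymbol q)$, with value $0$ if the conditioning event is null. Define

$$S_{t,j}=\{u:h_{t,j}(u)\ge\gamma/2\},\qquad\pi_{t,j}=\Pr(U_t\in S_{t,j}).$$

The probability defining $\pi_{t,j}$ is *not* conditioned on $\boldsymbol q$.

Since $\sum_jh_{t,j}(u)\le1$, each $u$ lies in at most $2/\gamma$ of the sets $S_{t,1},\dots,S_{t,N}$. Hence $\sum_j\pi_{t,j}\le2/\gamma$ for each $t$. By the inequality of arithmetic and geometric means,

$$\min_j\prod_{t=0}^m\pi_{t,j}\ \le\ \prod_{t=0}^m\Big(\prod_{j=1}^N\pi_{t,j}\Big)^{1/N}\le\Big(\frac2{\gamma N}\Big)^{m+1}. \tag{5}$$

Let $j=j(\boldsymbol q)$ attain the minimum. Let $\tau$ be the first $t$ with $U_t\notin S_{t,j}$, and put $\tau=\infty$ if there is none. The event $\{\tau=t\}$ is determined by $U_0,\dots,U_t$, and on it $h_{t,j}(U_t)<\gamma/2$. By the Markov property, for every $\boldsymbol w$ with $\Pr(\boldsymbol w,\boldsymbol q)>0$,

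$$\Pr(L=j,\ \tau<\infty\mid\boldsymbol w,\boldsymbol q)=\sum_{t=0}^m\mathbb E\big[\mathbb 1\{\tau=t\}\,h_{t,j}(U_t)\mid\boldsymbol w,\boldsymbol q\big]\le\frac\gamma2 .$$

Call $(\boldsymbol w,\boldsymbol q)$ *heavy* if $\Pr(L=j\mid\boldsymbol w,\boldsymbol q)>\gamma$. For a heavy pair, the last display gives $\Pr(\tau=\infty\mid\boldsymbol w,\boldsymbol q)>\gamma/2$. Therefore

$$\sum_{\boldsymbol w:\,(\boldsymbol w,\boldsymbol q)\text{ heavy}}\Pr(\boldsymbol w,\boldsymbol q)\ \le\ \frac2\gamma\Pr(\tau=\infty,\ \boldsymbol Q=\boldsymbol q)\ \le\ \frac2\gamma\prod_{t=0}^m\pi_{t,j}.$$

The last step drops the event $\boldsymbol Q=\boldsymbol q$ and uses the independence of $U_0,\dots,U_m$. Applying Eq. (5) and summing over at most $2^m$ values of $\boldsymbol q$ gives

$$2^m\cdot\frac2\gamma\Big(\frac2{\gamma N}\Big)^{m+1}=\frac1\gamma\Big(\frac4{\gamma N}\Big)^{m+1}. \qquad\square$$

### Proof of Thm. 1

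*Part 1.* Let $P\in\mathcal M(\mathcal G)$ be induced by an SCM with finite exogenous domains. If $X$ is constant, then $P\in\mathcal M(\mathcal H)$ by Lem. 1. Otherwise, let $\kappa_x(\boldsymbol c\mid u)=\Pr(\boldsymbol C=\boldsymbol c\mid X=x,U_m=u)$.

The confounder $U_X$ and the private noises of $X$ and $\boldsymbol C$ are jointly independent of $(U_0,\dots,U_m,\boldsymbol W,\boldsymbol Q)$. Hence

$$P(\boldsymbol w,\boldsymbol q,x,\boldsymbol c)=P(x)\sum_u\Pr(\boldsymbol w,\boldsymbol q,U_m=u)\,\kappa_x(\boldsymbol c\mid u). \tag{6}$$

Using fresh noise, draw $\boldsymbol A^0\sim\kappa_0(\cdot\mid U_m)$ and $\boldsymbol A^1\sim\kappa_1(\cdot\mid U_m)$. By Eq. (6), conditionally on $(\boldsymbol w,\boldsymbol q)$ this pair is a coupling of $P(\boldsymbol C\mid X=0,\boldsymbol w,\boldsymbol q)$ and $P(\boldsymbol C\mid X=1,\boldsymbol w,\boldsymbol q)$. Let $L$ be the number of the block containing $\iota(\boldsymbol A^0,\boldsymbol A^1)$, with $L=0$ if the two vectors are equal.

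Apply Lem. 2 with $\gamma=1/30$. We obtain a map $j(\boldsymbol q)$ whose heavy pairs have total probability at most $30(120/N)^{m+1}=\varepsilon$. Define

$$P'(\boldsymbol w,\boldsymbol q,x,\boldsymbol c)=\begin{cases}P(\boldsymbol w,\boldsymbol q)\,P(x)\,P(\boldsymbol c\mid\boldsymbol w,\boldsymbol q)&\text{if }(\boldsymbol w,\boldsymbol q)\text{ is heavy},\\ P(\boldsymbol w,\boldsymbol q,x,\boldsymbol c)&\text{otherwise.}\end{cases}$$

Under $P'$, the variable $X$ is independent of $(\boldsymbol W,\boldsymbol Q)$. The hypothesis of Lem. 1 holds for $P'$ with the block $J_{j(\boldsymbol q)}$. At a heavy pair, the two conditional laws of $\boldsymbol C$ coincide, and we couple them to be equal. At any other pair, we use $(\boldsymbol A^0,\boldsymbol A^1)$. Hence $P'\in\mathcal M(\mathcal H)$.

The two distributions have the same marginal on $(\boldsymbol W,\boldsymbol Q)$ and differ only at heavy pairs. So $d_{TV}(P,P')\le\varepsilon$, and

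$$D_{KL}(P\,\|\,P')=\sum_{(\boldsymbol w,\boldsymbol q)\text{ heavy}}P(\boldsymbol w,\boldsymbol q)\,I_P(X;\boldsymbol C\mid\boldsymbol w,\boldsymbol q)\le\varepsilon\log2 .$$

*Part 2.* Let $\beta=K^{-(m+1)}$ and $\boldsymbol q=(1,\dots,1)$. By Eq. (3), for all $k$ and $x$,

$$P^*(\boldsymbol w^k,\boldsymbol q,x)=\beta/2,\qquad P^*(\boldsymbol w^k,\boldsymbol q,\boldsymbol C\ne X\boldsymbol e_k)=0 .$$

Suppose $P'\in\mathcal M(\mathcal H)$ has $d_{TV}(P^*,P')\le\beta/10$. Then $0.9\beta\le P'(\boldsymbol w^k,\boldsymbol q)\le1.1\beta$ for all $k$.

The events $\{\boldsymbol w^k,\boldsymbol q,\boldsymbol C\ne X\boldsymbol e_k\}$ are disjoint, and their union has $P'$-probability at most $\beta/10$. So the right side of Eq. (2) is at most $1/9$.

On the other hand, for both values of $x$,

$$P'(x\mid\boldsymbol q)=P'(x\mid\boldsymbol w^1,\boldsymbol q)\ge\frac{0.4\beta}{1.1\beta}=\frac4{11}.$$

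So the left side of Eq. (2) is at least $28/121>1/9$, which contradicts Prop. 2.

*Part 3.* By parts 1 and 2, both logarithms equal $(m+1)\log K+O(m+1)$. With the stated parameters, $m+1=p-O(p/\log p)$ and $\log K=\log p-\log\log p+O(1)$. The claim follows. $\square$

### Proof of Cor. 1

For $m=0$, the graph $\mathcal G$ induces every $P$ with $X\perp\!\!\!\perp\boldsymbol W$. Indeed, let $U_X=X$, and let $U_0$ hold $\boldsymbol W$ together with an independent seed from which $\boldsymbol C$ is drawn given $(X,\boldsymbol W)$. So $\mathcal M(\mathcal G)=\mathcal M(\mathcal H^+)\supseteq\mathcal M(\mathcal H)$, and the Hausdorff distance equals $\Delta(\mathcal G,\mathcal H)$. By Thm. 1, it lies between $1/(10K)$ and $32400/K$, where $K=\Theta(p)$. $\square$

### Proof of Thm. 2

*Parts 1 and 2.* Given $P$, take $P'$ from Thm. 1(1). The laws of $n$ i.i.d. observations from $P$ and from $P'$ are within total variation $n\varepsilon$. Hence the probability of any randomized decision differs by at most $n\varepsilon$ between them. For part 1, apply this to the event $\mathcal S(\mathcal H^+)<\mathcal S(\mathcal H)$, which is disjoint from $\mathcal S(\mathcal H)<\mathcal S(\mathcal H^+)$. For part 2, apply it to rejection.

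*Part 3.* Let $T=32K$ and $\boldsymbol q=(1,\dots,1)$. Let *batch $k$* consist of the first $T$ observations with $(\boldsymbol W,\boldsymbol Q)=(\boldsymbol w^k,\boldsymbol q)$. Reject $\mathcal H$ if all of the following hold:

- all $K$ batches are complete;
- for each $k$, every observation in batch $k$ has $\boldsymbol C=X\boldsymbol e_k$;
- the frequency of $X=1$ in batch 1 lies in $[3/8,5/8]$.

Let $P'\in\mathcal M(\mathcal H)$. If $P'(\boldsymbol w^k,\boldsymbol q)=0$ for some $k$, the test almost surely does not reject. Otherwise, extend the sample to an infinite one, which can only increase the rejection probability. Batch $k$ is then an i.i.d. sample from $P'(\cdot\mid\boldsymbol w^k,\boldsymbol q)$.

Put $\theta=P'(X=1\mid\boldsymbol q)=P'(X=1\mid\boldsymbol w^1,\boldsymbol q)$. If $\theta\notin[1/4,3/4]$, Hoeffding's inequality bounds the probability of the third condition by $e^{-T/32}=e^{-K}$. If $\theta\in[1/4,3/4]$, some summand of Eq. (2) is at least $3/(16K)$. The second condition then has probability at most $e^{-3T/(16K)}=e^{-6}$. Since $K\ge9$, the level is below $0.01$.

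Under $P^*$, with $n=64K^{m+2}$, each pair $(\boldsymbol w^k,\boldsymbol q)$ occurs $2T$ times in expectation. By the Chernoff bound, some batch is incomplete with probability at most $Ke^{-T/4}=Ke^{-8K}$. The second condition always holds. By Hoeffding's inequality, batch 1 is complete and fails the third condition with probability at most $2e^{-K}$. The test therefore rejects with probability at least $0.99$. $\square$
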